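# LOCAL MINIMAX LEARNING AMONG ALL ESTIMATORS: FINITE SAMPLE ERROR WITHIN 1+δ OF THE BEST POSSIBLE FOR EXACT KERNEL AND RIDGE MODELS

Claude

*Autonomous unpublished manuscript*

A function in a known ball of a reproducing kernel Hilbert space is to be estimated at a query point from finitely many noisy responses. For squared error, Tikhonov regularization is the minimax affine estimator. Under Gaussian noise of known covariance it is within a factor 1.25 of the best of all estimators. For such noise we replace 1.25 by $1+\delta$, for every kernel, design and sample size and every $L^p$ error, $1\le p<\infty$. The estimator is a nonlinear function of $O(\log^2(1/\delta))$ Tikhonov fits at the query, taken on a fixed geometric grid. It is found from a linear program of size $\exp O(\log^3(1/\delta))$, independent of sample size and dimension. For squared error, any grid fixed in advance needs at least $c\log(1/\delta)$ points. When the noise is known only to have mean zero and bounded covariance, we prove that $O(\log^2(1/\delta))$ fits still suffice for $1\le p\le2$. Ridge regression and linear inverse problems are included. The model is assumed exact throughout.

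## CONTENTS

I. Introduction and Summary
II. Local Minimax Estimation without the Affine Restriction
III. Comparison of Problems by their Complexity Curves
IV. Nearly Minimax Estimation from a Few Tikhonov Fits
V. A Lower Bound on the Number of Fits
VI. Remarks on Approximate Models and Context

## I. Introduction and Summary

How accurately can a learning machine predict at one query from one given training set? Jones [8] answered this for estimators that are affine in the responses. His Theorem VI treats targets in a ball of a reproducing kernel Hilbert space (RKHS). When the model is exact, the minimax affine estimator for squared error is a Tikhonov regularization, and its worst case error has a closed form. His Theorem II does the same for ridge regression. He leaves nonlinear estimators and other losses for later work.

The affine restriction has a cost. With Gaussian noise it can raise the mean squared error by almost 25 percent, and by Donoho's theorem [5] never by more. Recovering this loss seems to require a least favorable prior on a set whose dimension is the sample size, and direct discretization of that set has exponential cost.

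We show that the sample size plays no part in the difficulty. Theorem I states that a short list of Tikhonov fits at the query carries enough information to come within $1+\delta$ of the minimax error over all estimators. For Gaussian noise it also gives a way to compute the function that combines the fits, together with a finite sample error bound.

The proof regards Jones's affine bound as a function of the regularization parameter, which we call the complexity curve. Theorem II shows that a problem with a lower curve is easier for all estimators and all losses. This rests on a theorem of Ameur about pairs of Hilbert norms. Theorem III shows that, for the $L^p$ errors considered, only a bounded window of the curve matters up to a small relative error. Rational approximation then shows that a few fits nearly reproduce the curve on that window. Finally, Theorem IV shows that a fixed grid must have at least logarithmically many points.

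## II. Local Minimax Estimation without the Affine Restriction

### A. Statement of Problem and Review of Known Bounds

We observe
$$Y_j=g(x_j)+N_j,\qquad j=1,\dots,k,$$
where $g$ has norm at most $M$ in the RKHS of a positive semidefinite kernel $K$. We want $g(x_0)$. Given a positive definite matrix $\Sigma$, consider two noise models.

**(G)** $N$ is Gaussian with mean zero and covariance $\Sigma$.

**(C)** $N$ is any mean zero vector for which $\Sigma-\operatorname{Cov}N$ is positive semidefinite. This is the model of [8].

The minimax $L^p$ error is
$$\rho_p=\inf_T\ \sup\ \big(\mathbb E|T-g(x_0)|^p\big)^{1/p}.$$
The infimum is over all estimators, possibly randomized. The supremum is over $g$ and the allowed noise laws.

Write $\mathbf K=(K(x_i,x_j))_{i,j\ge1}$ and $\mathbf k_0=(K(x_0,x_j))_{j\ge1}$. The Tikhonov fits at the query are
$$F_t=\mathbf k_0^{\top}\big(\mathbf K+\Sigma/(tM^2)\big)^{-1}Y,\qquad t>0.\tag{1}$$
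The exact case of [8, Theorem VI] says that $F_1$ is minimax among affine estimators for squared error, with worst case mean squared error
$$\mathcal L=M^2\big(K(x_0,x_0)-\mathbf k_0^{\top}(\mathbf K+\Sigma/M^2)^{-1}\mathbf k_0\big).$$
An earlier result of this kind is in Li [11].

Under (G), Donoho [5], building on [6] and [7], proved
$$\rho_2^2\le\mathcal L\le1.25\,\rho_2^2,$$
and a similar bound for absolute error. His theorem holds for all convex classes. Constant factor results for other observation schemes are in [9] and [13]. The constant 1.25 is nearly attained with one observation [6], and Sacks and Strawderman [14] showed that linear minimax estimators can be improved in nonparametric problems. For a normal mean in a short interval the exact minimax estimator is known [3]. We know of no earlier method that reaches $1+\delta$ for arbitrary kernels and designs without a search in a dimension growing with $k$.

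### B. The Complexity Curve

A *problem* $P=(E,Q,A,\ell)$ consists of a finite dimensional real vector space $E$, a positive semidefinite quadratic form $Q$, a linear map $A$ into a Euclidean space, and a linear functional $\ell$. We observe
$$Y=Ah+\xi,\qquad Q(h)\le1,$$
and estimate $\ell(h)$. The noise $\xi$ obeys (G) or (C) with $\Sigma=I$. We require $\ell$ to vanish on the common null space of $Q$ and $A$, and we divide that subspace out.

For the kernel machine let $E$ be the span of $K(x_0,\cdot),\dots,K(x_k,\cdot)$. Projection onto $E$ preserves the values at these points and does not increase the norm. Take $Q(g)=\|g\|^2/M^2$ and $\ell(g)=g(x_0)$, and multiply the responses by $\Sigma^{-1/2}$. The same reduction works when the observations are any bounded linear functionals of $g$, as in an inverse problem. For the ridge model of [8, Theorem II], $E$ consists of the affine functions and $Q$ is a multiple of the squared length of the gradient.

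Identifying $Q$ with its matrix, define
$$\Lambda(t)=\max_{h\ne0}\frac{\ell(h)^2}{Q(h)+t|Ah|^2}=\ell^{\top}(Q+tA^{\top}A)^{-1}\ell,\qquad w_t=tA(Q+tA^{\top}A)^{-1}\ell.\tag{2}$$
We call $\Lambda$ the *complexity curve*. The fit $F_t=w_t\cdot Y$ is the value of $\ell$ at the minimizer of $Q(h)+t|Y-Ah|^2$. In the kernel case it agrees with (1), and $\Lambda(1)=\mathcal L$.

Simultaneous diagonalization gives coordinates and numbers $s_i\in[0,1]$ with
$$Q(h)=\sum(1-s_i)h_i^2,\quad |Ah|^2=\sum s_ih_i^2,\quad \ell(h)=\sum\ell_ih_i,\quad \Lambda(t)=\sum\frac{\ell_i^2}{1-s_i+ts_i}.\tag{3}$$
After a rotation the data are $Y_i=\sqrt{s_i}\,h_i+\xi_i$ for $s_i>0$, together with coordinates of pure noise. By (3), $\Lambda(t)$ is nonincreasing and $t\Lambda(t)$ is nondecreasing.

**Lemma I** Put $B(w)=\sup_{Q(h)\le1}|\ell(h)-w\cdot Ah|$ and $J_t(w)=B(w)^2+|w|^2/t$.

(a) $\Lambda(t)=\min_wJ_t(w)=J_t(w_t)$.

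(b) In both noise models, $\rho_p\ge0.3\,\Lambda(1)^{1/2}$ for $p\ge1$.

(c) Under (C), $\rho_2^2=\Lambda(1)$, and $F_1$ attains this value.

These facts are elementary, and we claim no novelty for them.

*proof of Lemma I:* (a) If $B(w)<\infty$, homogeneity and the Cauchy–Schwarz inequality give
$$|\ell(h)|\le B(w)Q(h)^{1/2}+|w||Ah|\le J_t(w)^{1/2}\big(Q(h)+t|Ah|^2\big)^{1/2}.\tag{4}$$
Hence $\Lambda(t)\le J_t(w)$. For $h_t=(Q+tA^\top A)^{-1}\ell$ we have $\ell-A^\top w_t=Qh_t$. So $J_t(w_t)=Q(h_t)+t|Ah_t|^2=\Lambda(t)$.

(b) Choose $h$ with $Q(h)+|Ah|^2=1$ and $\ell(h)=\Lambda(1)^{1/2}$. The minimum of the two Gaussian densities with means $\pm Ah$ has integral at least $2\Pr(N(0,1)>1)>0.3$. Now use $|T-\ell(h)|+|T+\ell(h)|\ge2\ell(h)$.

(c) The upper bound follows from (a). For the lower bound take the same $h$ and any $a>0$ with $a^2Q(h)\le1$. Write $aAh=\tau e$ with $|e|=1$. Under each of $\pm ah$, let $Y$ take the two values $\pm\sqrt{1+\tau^2}\,e$ with the correct mean. Its covariance is $ee^\top$. The Bayes risk for the equal prior is $a^2\Lambda(1)/(1+a^2|Ah|^2)$, which tends to $\Lambda(1)$ as $a^2\uparrow1/Q(h)\in(0,\infty]$. **QED**

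### C. The Main Theorem and a Simple Example

From now on $C$ and $c$ denote positive constants depending only on $p$ and the noise model.

**Theorem I (Nearly Minimax Vector Machine)** Assume (G) with $1\le p<\infty$, or (C) with $1\le p\le2$. Let $0<\delta\le1/2$.

(a) There is a geometric progression $\mathcal T$ with at most $C\log^2(1/\delta)$ terms, the same for all problems, with the following property. Every problem has a nonrandomized estimator $T=\Phi\big((F_t)_{t\in\mathcal T}\big)$ such that
$$\sup\big(\mathbb E|T-\ell(h)|^p\big)^{1/p}\le(1+\delta)\,\rho_p.$$

(b) Under (G), such a $\Phi$ is obtained by computing the vectors $w_t$, performing one simultaneous diagonalization, and solving one linear program with at most $\exp(C\log^3(1/\delta))$ variables and constraints. The program also yields an upper bound on the error of $T$ that lies in $[\rho_p,(1+\delta)\rho_p]$.

It is not enough to apply a nonlinear function to $F_1$. Under (G), let $Y=h+\xi$ in $\mathbb R^2$, with $h_1$ free, $|h_2|\le1$ and $\ell(h)=h_1+h_2$. Then $F_t=Y_1+tY_2/(1+t)$ and $\Lambda(1)=3/2$. If $h_2=\pm1$ is chosen at random with $\ell(h)$ held fixed, then
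$$F_1=\ell(h)+(\xi_1+\xi_2/2-h_2/2)$$
is one observation from a location family of variance $3/2$. By minimaxity of the Pitman estimator [10], no function of $F_1$ has worst case mean squared error below $3/2$. Two fits determine $Y$. Adding to $Y_1$ the truncation of $Y_2/2$ to $[-1,1]$ then does strictly better.

## III. Comparison of Problems by their Complexity Curves

### A. Curves Ordered Everywhere

**Theorem II (Comparison)** For two problems $P_1$ and $P_2$ the following are equivalent.

(i) $\Lambda_1(t)\le\Lambda_2(t)$ for all $t>0$.

(ii) There is a linear map $R:E_1\to E_2$ with $Q_2(Rh)\le Q_1(h)$, $|A_2Rh|\le|A_1h|$ and $\ell_2(Rh)=\ell_1(h)$ for all $h$.

(iii) Under (G), for each estimator $T_2$ in $P_2$ there is an estimator $T_1$ in $P_1$ such that every error distribution of $T_1$ on $\{Q_1\le1\}$ is an error distribution of $T_2$ on $\{Q_2\le1\}$.

These conditions also imply (iii) under (C).

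The curve is a quadratic $K$-functional in the sense of interpolation theory. For nondegenerate forms, the equivalence of (i) and (ii) is Ameur's theorem [1], [2, Theorem 2.1], in dual form. We give a short proof by a differential equation and include the degenerate forms that we need. The argument for (iii) ⇒ (i) is the bias–variance argument of Low [12].

*proof of Theorem II:* (i) ⇒ (ii). Suppose first that all four quadratic forms are positive definite. In each problem choose coordinates in which $|Ah|=|h|$ and $Q$ is diagonal. Let $z_1^2,\dots,z_n^2$, with $z_i>0$, be the distinct eigenvalues occurring in either problem. Let $\alpha_i$ and $\beta_i$ be the lengths of the components of $\ell_1$ and $\ell_2$ in the corresponding eigenspaces. Discard indices with $\alpha_i=\beta_i=0$.

We may project $E_1$ onto the components of $\ell_1$ and embed into $E_2$ along those of $\ell_2$. So it suffices to find an $n\times n$ matrix $R$ with
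$$|Rh|\le|h|,\qquad|ZRh|\le|Zh|,\qquad R^\top\beta=\alpha,\qquad\text{where } Z=\operatorname{diag}(z_i).$$

By (i), $\sum(\beta_i^2-\alpha_i^2)/(z_i^2+\omega^2)\ge0$ for real $\omega$. Over the denominator $\prod(z_i^2+\omega^2)$, the numerator is an even nonnegative polynomial of degree at most $2n-2$. By spectral factorization it equals $|\pi(\mathrm i\omega)|^2$ for a real polynomial $\pi$ of degree at most $n-1$. Expanding $\pi(\zeta)/\prod(z_i+\zeta)$ in partial fractions, we get real $y_i$ with
$$\sum_i\frac{\beta_i^2-\alpha_i^2}{z_i^2-\zeta^2}=\sum_i\frac{y_i}{z_i+\zeta}\ \sum_j\frac{y_j}{z_j-\zeta}.$$
The residues at $\zeta=-z_i$ give
$$\beta_i^2-\alpha_i^2=2y_i\sum_j\frac{y_jz_i}{z_i+z_j}.\tag{5}$$

For $0<\tau<1$ put
$$\gamma_i=\big((1-\tau)\alpha_i^2+\tau\beta_i^2\big)^{1/2},\qquad u_i=y_i/\gamma_i,\qquad X_{ij}=\frac{u_iu_jz_j}{z_i+z_j}.$$
Equation (5) says that $d\gamma/d\tau=X^\top\gamma$. Also
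$$X+X^\top=uu^\top,\qquad Z^2X+X^\top Z^2=(Zu)(Zu)^\top.$$
Hence, along solutions of $dh/d\tau=-Xh$, both $|h|$ and $|Zh|$ are nonincreasing while $\gamma\cdot h$ is constant. The solution operator from time $\kappa$ to time $1-\kappa$ is therefore a contraction for both norms, and its transpose takes $\gamma(1-\kappa)$ to $\gamma(\kappa)$. Any limit point as $\kappa\to0$ is the required $R$.

In general write $G=A^\top A$, and replace $(Q,G)$ by $(Q+\kappa G,\ G+\kappa Q)$ in both problems. These forms are positive definite. The new curves are $(1+\kappa t)^{-1}\Lambda_j\big((\kappa+t)/(1+\kappa t)\big)$, so they are still ordered. The resulting maps are contractions for the norms given by $Q+G$. A limit point as $\kappa\to0$ satisfies (ii).

(ii) ⇒ (iii). There is a Euclidean contraction $S$ with $SA_1=A_2R$. From the data $Y$ of $P_1$ form $SY+\xi'$, where $\xi'$ is independent and $N(0,I-SS^\top)$. This equals $A_2Rh+(S\xi+\xi')$, and in either model the noise in parentheses is allowed. Take $T_1=T_2(SY+\xi')$.

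(iii) ⇒ (i). Let $T_2=w_t\cdot Y$ be the fit in $P_2$. Throughout $\{Q_1\le1\}$ the estimator $T_1$ has variance $|w_t|^2$ and absolute bias at most $B(w_t)$. If $Q_1(h)\le1$, the Cramér–Rao inequality bounds the derivative of $a\mapsto\mathbb E_{ah}T_1$ on $(-1,1)$ by $|w_t||A_1h|$. So $|\ell_1(h)|\le B(w_t)+|w_t||A_1h|$. Arguing as in (4), we get $\Lambda_1(t)\le J_t(w_t)=\Lambda_2(t)$. **QED**

Rescaling $\ell_2$, we obtain in both noise models
$$\Lambda_1\le a\Lambda_2\ \text{ on }(0,\infty)\quad\Longrightarrow\quad\rho_p(P_1)\le\sqrt a\,\rho_p(P_2).\tag{6}$$

### B. Curves Ordered on a Window

A short list of fits will control the curve only on a bounded range of $t$. The two ends of the curve describe directions that are hardly observed and directions that are hardly constrained. We now show that the detail there has little effect on the error.

**Theorem III (Window Comparison)** Assume (G) with $1\le p<\infty$, or (C) with $1\le p<2$. Let $0<\eta\le1/8$. If $\Lambda_1(t)\le(1+\eta)\Lambda_2(t)$ for $\eta^2\le t\le\eta^{-2}$, then
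$$\rho_p(P_1)\le(1+C\eta^c)\,\rho_p(P_2).$$

*proof of Theorem III:* If $\Lambda_2(1)=0$, both functionals vanish. Otherwise normalize $\Lambda_2(1)=1$ and write $P_2$ in the form (3). Call an index *low* if $s_i<\eta$, *high* if $s_i>1-\eta$, and *middle* otherwise. Let $m_0$ and $m_1$ be the sums of $\ell_i^2$ over the low and the high indices. Put $b_j=(m_j+3\eta)^{1/2}$. A subscript $m$ denotes restriction to the middle indices.

We define two problems with parameter $(h_m,\theta_0,\theta_1)$, where $\theta_0$ and $\theta_1$ are real.

| | constraint | mean of the data | target |
|---|---|---|---|
| $P^+$ | $Q_m(h_m)+\theta_0^2\le1$ | $(A_mh_m,\ \theta_1)$ | $\ell_m(h_m)+b_0\theta_0+b_1\theta_1$ |
| $P^-$ | $Q_m(h_m)+\theta_0^2+\eta\theta_1^2\le1+\sqrt\eta$ | $(A_mh_m,\ \sqrt\eta\,\theta_0,\ \theta_1)$ | $\ell_m(h_m)+\sqrt{m_0}\,\theta_0+\sqrt{m_1}\,\theta_1$ |

**1.** *We have $\Lambda_1\le(1+\eta)\Lambda^+$ on $(0,\infty)$.* Here $\Lambda^+(t)=\Lambda_m(t)+b_0^2+b_1^2/t$. The low indices contribute at most $m_0/(1-\eta)\le m_0+2\eta$ to $\Lambda_2(t)$, and the high ones at most $(m_1+2\eta)/t$. This proves the claim on the window.

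At $t=\eta^{-2}$ the indices that are not low contribute at most $\eta$. So for $t>\eta^{-2}$,
$$\Lambda_1(t)\le(1+\eta)\Lambda_2(\eta^{-2})\le(1+\eta)b_0^2.$$
In the same way, for $t<\eta^2$,
$$t\Lambda_1(t)\le(1+\eta)\,\eta^2\Lambda_2(\eta^2)\le(1+\eta)b_1^2.$$

**2.** *We have $\Lambda^-\le(1+\sqrt\eta)\Lambda_2$ on $(0,\infty)$.* Indeed
$$\Lambda^-(t)\le(1+\sqrt\eta)\Big(\Lambda_m(t)+\frac{m_0}{1+\eta t}+\frac{m_1}{\eta+t}\Big),$$
and $1-s_i+ts_i$ is at most $1+\eta t$ for low indices and at most $\eta+t$ for high ones.

**3.** *Passage from $P^-$ to $P^+$.* Write the data of $P^+$ as $(Y_m,Y_*)$, with $Y_*=\theta_1+\xi_*$. Let $\rho^*$ be the infimum of the worst case $L^p$ error in $P^+$ over estimators of the form
$$b_1Y_*+S(Y_m),\qquad S\text{ possibly randomized}.\tag{7}$$
We show that $\rho^*\le\rho_p(P^-)+C\eta^c$, using the averaging device of Hunt and Stein [10].

Let $T$ be an estimator in $P^-$ with worst case error $\rho$. Put $a=\eta^{-1/4}$. Independently of the data and of each other, draw $U$ uniform on $[-a,a]$ and $V$ standard normal. Set
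$$S=T(Y_m,V,U)-\sqrt{m_1}\,U.$$
Fix a parameter and a noise law in $P^+$. The error of (7) is $e+e_1$, where
$$e=T(Y_m,V,U)-\ell_m(h_m)-\sqrt{m_0}\,\theta_0-\sqrt{m_1}\,(U-\xi_*),$$
$$e_1=(b_1-\sqrt{m_1})\xi_*-(b_0-\sqrt{m_0})\theta_0,\qquad|e_1|\le\sqrt{3\eta}\,(1+|\xi_*|).$$

Given $\xi=(\xi_m,\xi_*)$, the law of $(V,U-\xi_*)$ is within total variation distance $\sqrt\eta+|\xi_*|/(2a)$ of
$$N(\sqrt\eta\,\theta_0,1)\otimes\operatorname{Unif}[-a,a].$$
So there is a pair $(V',U')$ with the latter law, independent of $\xi$, that equals $(V,U-\xi_*)$ outside an event $\mathcal D$ of probability at most $2\eta^{1/4}$. Outside $\mathcal D$, the variable $e$ equals
$$e'=T(Y_m,V',U'+\xi_*)-\ell_m(h_m)-\sqrt{m_0}\,\theta_0-\sqrt{m_1}\,U'.$$
Given $U'$, this is the error of $T$ in $P^-$ at the parameter $(h_m,\theta_0,U')$, with noise $(\xi_m,V'-\sqrt\eta\,\theta_0,\xi_*)$. That noise is allowed. The parameter is allowed because $\eta a^2=\sqrt\eta$. Thus $\|e'\|_p\le\rho$.

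It remains to control the error on $\mathcal D$. Let $F$ be the fit $F_1$ of $P^+$, which has the form (7), and let $f$ be its error. Take $q=2p$ under (G) and $q=2$ under (C), so that $q>p$. Since $\Lambda^+(1)=1+6\eta$, Lemma I(a) gives $\|f\|_q\le C$.

Project our estimator onto $[F-\lambda,F+\lambda]$. The result still has the form (7); call its error $\bar e$. If $|f|\le\lambda$, the interval contains the target, so $|\bar e|\le\min(|e+e_1|,2\lambda)$. Otherwise $|\bar e|\le2|f|$. Therefore
$$|\bar e|\le|e'|+|e_1|+2\lambda\mathbf 1_{\mathcal D}+2|f|\mathbf 1_{\{|f|>\lambda\}},$$
$$\|\bar e\|_p\le\rho+C\sqrt\eta+C\lambda\,\eta^{1/(4p)}+C\lambda^{1-q/p}.$$
The choice $\lambda=\eta^{-1/(4q)}$ proves the claim with $c=(1/p-1/q)/4$.

**4.** Steps 2 and 3, together with (6) and Lemma I(b), give
$$\rho^*\le(1+C\eta^c)\,\rho_p(P_2).\tag{8}$$
Step 1 and (6) give $\rho_p(P_1)\le\sqrt{1+\eta}\,\rho^*$. **QED**

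## IV. Nearly Minimax Estimation from a Few Tikhonov Fits

### A. The Grid

For $0<\eta\le1/8$ put
$$r=\lceil\tfrac32\log_2(1/\eta)\rceil,\qquad\mathcal T=\{e^{j/r}:\ j\in\mathbb Z,\ |j|\le\lceil2r\ln(1/\eta)\rceil\}.$$
This grid has $n\le C\log^2(1/\eta)$ points. Given a problem $P$, let $W$ be the span of the $w_\tau$ with $\tau\in\mathcal T$, and let $\Pi$ be the orthogonal projection onto $W$. Knowing the fits on $\mathcal T$ is the same as knowing $\Pi Y$. This is the data of the problem $P_W=(E,Q,\Pi A,\ell)$. (Since $w_1\in W$, inequality (4) shows that $\ell$ vanishes on the common null space.) By Lemma I(a),
$$\Lambda_W(t)=\min_{w\in W}J_t(w).$$

The next lemma uses the rational interpolation of resolvents familiar from reduced basis methods; see Danczul and Schöberl [4]. There the nodes are adapted to the spectrum. Here they are adapted to the window, and the bound is uniform over all spectra.

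**Lemma II** $\Lambda_W(t)\le(1+\eta)\Lambda(t)$ for $\eta^2\le t\le\eta^{-2}$.

*proof of Lemma II:* We may assume $t\notin\mathcal T$. Consider $w=\sum_{\tau\in\mathcal T}c_\tau w_\tau$ with $\sum c_\tau=1$, in the coordinates (3). An index with $s_i=0$ or $s_i=1$ contributes equally to $J_t(w)$ and to $\Lambda(t)$. For any other index put $z=(1-s_i)/s_i$ and $\psi(z)=\sum c_\tau/(z+\tau)$. The $i$'th coordinate of $w$ is $\ell_is_i^{-1/2}(1-z\psi(z))$. Its contribution to $J_t(w)$ is
$$\frac{\ell_i^2}{s_i}\Big(z\psi^2+\frac{(1-z\psi)^2}{t}\Big)=\frac{\ell_i^2}{s_i(z+t)}\Big(1+\frac{z(z+t)^2}{t}\Big(\frac1{z+t}-\psi\Big)^2\Big).\tag{9}$$
The first factor on the right is its contribution to $\Lambda(t)$.

Let $\Omega(z)=\prod_{\tau\in\mathcal T,\,\tau\ne1}(z-\tau)/(z+\tau)$, and consider
$$\frac{(1-t)\,\Omega(t)\,\Omega(z)}{(z+t)(z+1)}.$$
This function of $z$ has simple poles at $-t$ and at the points $-\tau$. Its residue at $-t$ is $\Omega(t)\Omega(-t)=1$, and it is $O(z^{-2})$ at infinity. So it equals $1/(z+t)-\psi(z)$ for coefficients $c_\tau$ that sum to one. Use these coefficients. Since $|\Omega(z)|\le1$ and $z/(z+1)^2\le1/4$ for $z>0$, (9) gives
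$$J_t(w)\le\Big(1+\frac{(1-t)^2}{4t}\,\Omega(t)^2\Big)\Lambda(t).$$

For $t$ in the window, at least $r-1$ grid points $\tau\neq1$ satisfy $|\ln(t/\tau)|\le1$. Each contributes a factor at most $\tanh(1/2)<1/2$ to $|\Omega(t)|$. Also $(1-t)^2/t\le\eta^{-2}$. The relative excess is thus at most $4^{-r}\eta^{-2}\le\eta$. **QED**

*proof of Theorem I(a):* Under (C) with $p=2$, use $F_1$ and Lemma I(c). If $\ell=0$, use $T=0$. Otherwise $\rho_p(P)>0$, and Lemma II with Theorem III gives
$$\rho_p(P_W)\le(1+C\eta^c)\,\rho_p(P).\tag{10}$$
Take $\eta=(\delta/C')^{1/c}$, with $C'$ large enough that $\eta\le1/8$ and the factor in (10) is at most $1+\delta/2$. Apply a nearly optimal estimator for $P_W$ to $\Pi Y$. By Jensen's inequality, averaging out its randomization does not increase its error. **QED**

### B. The Linear Program

*proof of Theorem I(b):* Normalize $\Lambda_W(1)=\Lambda(1)=1$. Diagonalize $P_W$, and form $P^+$ and $\rho^*$ from it as in the proof of Theorem III. There are $D\le n$ middle indices, because $\Pi A$ has rank at most $n$.

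Given $S$, use in $P_W$ the estimator
$$\sum_{i\text{ high}}\ell_iY_i/\sqrt{s_i}+S(Y_m).\tag{11}$$
The first term is unbiased for the high part of $\ell(h)$. Its error is Gaussian, independent of $Y_m$, and of variance at most $b_1^2$. By the Cauchy–Schwarz inequality, the low part of $\ell(h)$ equals $b_0\theta_0$ for some $\theta_0$ with $Q_m(h_m)+\theta_0^2\le1$. Adding independent centered noise cannot reduce an $L^p$ error. Hence the worst case error of (11) is at most that of (7) in $P^+$. By (8) and (10),
$$\rho^*\le(1+C\eta^c)\rho_p(P).$$

It remains to find a nearly optimal $S$. Rescale $(h_m,\theta_0)$ to a vector $u$ in the unit ball of $\mathbb R^{D+1}$. Then $Y_m\sim N(\mu(u),I_D)$, where $\mu$ is linear with norm at most $\eta^{-1/2}$, and
$$(\rho^*)^p=\inf_S\max_{|u|\le1}\mathbb E\,\varphi\big(S(Y_m)-b\cdot u\big),\qquad\varphi(x)=\mathbb E|x+b_1\xi_*|^p,$$
for a vector $b$ with $|b|^2\le2/\eta$. As $\varphi$ is even and convex, we may take $|S|\le|b|$. On $[-2|b|,2|b|]$ both $\varphi$ and its Lipschitz constant are at most $C\eta^{-p/2}$.

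Put $\kappa=\eta^{(p+3)/2}/n$ and make three discretizations.

1. Restrict $u$ to a $\kappa$-net of the ball. Moving $u$ by $\kappa$ changes the risk of any $S$ by at most $C\kappa\eta^{-(p+1)/2}$.

2. Round $S$ to a grid of mesh $\kappa$. This changes the risk by at most $C\kappa\eta^{-p/2}$.

3. Divide $[-1/\kappa,1/\kappa]^D$ into equal cubes with side between $\kappa/2$ and $\kappa$, and let the complement be one more cell. Replace $Y_m$ by a uniform point of its cube, or by $0$ on the outer cell. The outer cell has probability at most $4D\kappa^2$. Averaging a density $\phi$ over the cubes changes it in $L^1$ by at most $\kappa\sum_i\|\partial_i\phi\|_1$, which here is at most $D\kappa$. So the risk changes by at most $CD\kappa\eta^{-p/2}$, and $S$ now depends only on the cell.

Each change is at most $C\eta$. The discrete problem is to choose probabilities $\pi(x\mid I)$ of the grid value $x$ on the cell $I$, and to minimize $v$ subject to
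$$\sum_I\Pr\nolimits_u(Y_m\in I)\sum_x\pi(x\mid I)\,\varphi(x-b\cdot u)\le v\qquad\text{for all }u\text{ in the net}.$$
This is a linear program whose coefficients are formed from one dimensional Gaussian integrals. Its size is $(C/\kappa)^{O(n)}\le\exp(C\log^3(1/\eta))$.

Its value satisfies $v\le(\rho^*)^p+C\eta$, and its solution has risk at most $v+C\eta$ on the whole ball. Put $S=\sum_xx\,\pi(x\mid I)$ on the cell $I$. By Jensen's inequality, (11) has error at most $(v+C\eta)^{1/p}$. By Lemma I(b), this is at most $(1+C\eta^c)\rho_p(P)$. Choose $\eta$ as before, enlarging $C'$ if necessary. **QED**

## V. A Lower Bound on the Number of Fits

We construct problems whose exact minimax estimator is a hyperbolic tangent, as in the one dimensional solution of Casella and Strawderman [3]. Its argument is a multiple of one fit $F_t$, but $t$ varies with the problem, and a short grid cannot imitate every such fit.

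**Theorem IV** Assume (G) and $p=2$. For any $n\ge1$ positive numbers $t_1,\dots,t_n$ there is a kernel problem with $k=n+1$ in which every estimator based on $F_{t_1},\dots,F_{t_n}$ has worst case mean squared error at least $(1+e^{-Cn})\rho_2^2$. Hence any grid with the property in Theorem I(a) has at least $C^{-1}\ln(1/(3\delta))$ points.

*proof of Theorem IV:* Use the linear kernel on $\mathbb R^{n+1}$, with $M=1$ and $\Sigma=I$. The query is the unit vector $\ell$ with equal positive coordinates. The predictors are $z_i^{-1/2}e_i$, where $z_i=Z(1+i/n)$ for $i=0,\dots,n$, and the number $Z$ is chosen below. Thus $Y=Ah+\xi$ with $|h|\le1$ and $A=\operatorname{diag}(z_i^{-1/2})$.

For the equal prior on $\pm h$, the Bayes estimator is $T_h=\ell(h)\tanh(Ah\cdot Y)$. The Bayes risk is $\beta(h)=\ell(h)^2m(|Ah|^2)$, where, with $\xi_0$ standard normal,
$$m(v)=1-\mathbb E\tanh(v+\sqrt v\,\xi_0)=1-v+v^2-\tfrac53v^3+O(v^4).$$
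The function $m$ is smooth on $[0,\infty)$, so
$$t(v):=\frac{-m'(v)}{m(v)+vm'(v)}=1+2v^2+O(v^3).$$

Fix a sufficiently small absolute constant $v_0>0$. The values of $t(v)$ on $[v_0,2v_0]$ cover an interval $I\subset[1,2]$ of positive length. The average of $\ln\big(|t-t_j|/(1+t_j)\big)$ over $t\in I$ is bounded below, uniformly in $t_j>0$. So we can choose $v\in[v_0,2v_0]$ such that $t=t(v)\in I$ satisfies
$$\prod_j\frac{|t-t_j|}{1+t_j}\ge e^{-Cn}.\tag{12}$$

Let $h^*$ be the unit vector in the direction of $(\mathrm{Id}+tA^2)^{-1}\ell$. Then $Ah^*$ is parallel to $w_t$. Since $1/(2Z)\le|Ah^*|^2\le1/Z$, continuity gives $Z\in[1/(2v),1/v]$ with $|Ah^*|^2=v$. For this $Z$ we have $\|A\|^2\le4v_0$ and $L:=\ell(h^*)\ge1/2$. From $\ell=L(h^*+tA^2h^*)/(1+tv)$ and the definition of $t(v)$,
$$\nabla\beta(h^*)=2Lm(v)\,\ell+2L^2m'(v)A^2h^*=\frac{2L^2m(v)}{1+tv}\,h^*.\tag{13}$$

*The minimax error.* Let $\mathcal R(h)$ be the mean squared error of $T_{h^*}$ at $h$. It is even, so $\mathcal R\ge\beta$ on $\mathbb R^{n+1}$, with equality at $h^*$. Hence $\nabla\mathcal R(h^*)$ is also given by (13). Write $\mathcal R(h)=\ell(h)^2+\chi(h)$, where, with $s=h^*\cdot A^2h$,
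$$\chi(h)=-2L\,\ell(h)\,\mathbb E\tanh(s+\sqrt v\,\xi_0)+L^2\,\mathbb E\tanh^2(s+\sqrt v\,\xi_0).$$
On the unit ball, $\chi$, its gradient and the operator norm of its Hessian are $O(v_0)$, uniformly in $n$.

It follows that, up to sign, a maximizer of $\mathcal R$ on the ball lies in the cap $\{|h|\le1,\ \ell(h)\ge1/2\}$. On this cap
$$\nabla\mathcal R=2\ell(h)\Big(\ell+\frac{\nabla\chi}{2\ell(h)}\Big)\ne0.$$
So the maximizer is a fixed point of $h\mapsto\nabla\mathcal R/|\nabla\mathcal R|$. This map has Lipschitz constant $O(v_0)<1$ on the cap, and by (13) it fixes $h^*$. Thus $h^*$ is the maximizer, and $\rho_2^2=L^2m(v)$.

*The loss from the grid.* Let $\vartheta$ be the distance from $w_t/|w_t|$ to the span $W$ of the $w_{t_j}$. Given only the $n$ fits, the Bayes risk for $\pm h^*$ is $L^2m\big(v(1-\vartheta^2)\big)$. Since $m\le1$ and $m'\le-1/2$ on $[0,2v_0]$, this is at least $(1+v_0\vartheta^2/2)\rho_2^2$.

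To bound $\vartheta$, note that $w_\tau$ is parallel to $y(\tau)=\big(\sqrt{z_i}/(z_i+\tau)\big)_i$. Put
$$H(z)=\prod_j(z+t_j),\qquad a_i=\frac{H(z_i)}{\sqrt{z_i}\,\prod_{i'\ne i}(z_i-z_{i'})}.$$
Then $a\cdot y(\tau)$ is the divided difference of $H(z)/(z+\tau)$ at $z_0,\dots,z_n$. Therefore
$$a\cdot y(\tau)=\frac{(-1)^nH(-\tau)}{\prod_i(z_i+\tau)}.$$
This vanishes at each $\tau=t_j$, so $a$ is orthogonal to $W$. The number $Z$ lies between two absolute constants, and
$$\prod_{i'\ne i}|z_i-z_{i'}|=(Z/n)^n\,i!\,(n-i)!\ge\big(Z/(2e)\big)^n.$$
Hence $|a|\le e^{Cn}\prod_j(1+t_j)$. With (12) we get
$$\vartheta\ge\frac{|a\cdot y(t)|}{|a|\,|y(t)|}\ge e^{-Cn},$$
which proves the first assertion. The second follows from $(1+\delta)^2\le1+3\delta$. **QED**

## VI. Remarks on Approximate Models and Context

Under (C) with squared error, Lemma I(c) shows that the bound $\mathcal L$ cannot be lowered. Theorem I is of interest for Gaussian noise and for the other $L^p$ errors. For Gaussian noise and squared error, the size of the shortest fixed grid lies between constant multiples of $\log(1/\delta)$ and $\log^2(1/\delta)$. We have not closed this gap.

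Our proofs use the fact that the side information is a single quadratic constraint. Jones also gives affine bounds when the model holds only to within a tolerance $\varepsilon(x)$, or when the range of the target is restricted. Such classes are convex but in general are not ellipsoids, and our theorems do not cover them. We leave open whether a number of linear statistics depending only on $\delta$ suffices for every convex class.

## REFERENCES

[1] Ameur, Y. The Calderón problem for Hilbert couples. Ark. Mat. 41 (2003), 203–231.

[2] Ameur, Y. Interpolation between Hilbert spaces. arXiv:1401.6090.

[3] Casella, G. and Strawderman, W. E. Estimating a bounded normal mean. Ann. Statist. 9 (1981), 870–878.

[4] Danczul, T. and Schöberl, J. A reduced basis method for fractional diffusion operators I. arXiv:1904.05599.

[5] Donoho, D. L. Statistical estimation and optimal recovery. Ann. Statist. 22 (1994), 238–270.

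[6] Donoho, D. L., Liu, R. C. and MacGibbon, B. Minimax risk over hyperrectangles, and implications. Ann. Statist. 18 (1990), 1416–1437.

[7] Ibragimov, I. A. and Khas'minskii, R. Z. On nonparametric estimation of the value of a linear functional in Gaussian white noise. Theory Probab. Appl. 29 (1985), 18–32.

[8] Jones, L. K. Optimal local statistical learning of functions with best finite sample estimation error bounds: applications to ridge and lasso regression, boosting, tree learning, kernel machines and inverse problems. Manuscript, University of Massachusetts Lowell. A version appeared in IEEE Trans. Inform. Theory 55 (2009).

[9] Juditsky, A. B. and Nemirovski, A. S. Nonparametric estimation by convex programming. Ann. Statist. 37 (2009), 2278–2300.

[10] Lehmann, E. L. and Casella, G. Theory of Point Estimation, 2nd ed. Springer, 1998, Chapter 5.

[11] Li, K.-C. Minimaxity of the method of regularization on stochastic processes. Ann. Statist. 10 (1982), 937–942.

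[12] Low, M. G. Bias-variance tradeoffs in functional estimation problems. Ann. Statist. 23 (1995), 824–835.

[13] Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] Sacks, J. and Strawderman, W. Improvements on linear minimax estimates. In Statistical Decision Theory and Related Topics III, Vol. 2. Academic Press, 1982, 287–304.
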